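# Minimax Regret Individualized Treatment Rules under an Unidentified Harm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individualized treatment rule (ITR) that maximizes reward subject to a threshold $\lambda$ on the harm rate is not identified, because harm involves both potential outcomes. A pessimistic rule avoids the difficulty by constraining the worst-case harm rate. Minimax regret, the usual alternative to pessimism, meets an obstacle: the Lagrange multiplier that prices harm depends on the unidentified harm rate. In this article, we analyze the resulting minimax problem. We consider a binary outcome, covariates with a continuous component, a threshold that binds in the worst case, and a conditional harm rate known only to lie between its Fréchet–Hoeffding lower bound and an identified upper bound. We derive the identified sets of the multiplier and of the oracle ITR. Among deterministic ITRs, the pessimistic rule run at some threshold between $\lambda$ and $3\lambda$ is minimax. Among randomized ITRs, every minimax rule has worst-case harm rate strictly between $\lambda$ and $4\lambda$. The constants 3 and 4 cannot be improved. For each $K\ge1$, we determine the exact worst-case factor by which a cap of $K\lambda$ on the harm rate raises the minimax regret. We also give estimators that approach the minimax regret under $L_1$-consistent nuisance estimation, without a margin condition.

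## 1. Introduction

Individualized treatment rules assign treatment according to a person's covariates. They are usually chosen to maximize the average outcome, called the reward (Qian and Murphy, 2011; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). A rule with high reward can still leave many people worse off than they would have been without treatment. Their proportion is the harm rate of the rule. Even a randomized trial generally yields only bounds on it (Zhang et al., 2013; Kallus, 2022).

Wu et al. (2025) maximize the reward subject to a threshold $\lambda$ on the harm rate. Their oracle ITR maximizes a utility, equal to the treatment effect minus a multiplier $\beta^*$ times the harm rate. Since the oracle is not identified, they replace the harm rate by an upper bound. They also explain why the minimax regret method does not apply directly: $\beta^*$ solves an equation that contains the unidentified harm rate. This leaves a natural question. *Which rule would minimax regret choose, and how far would it depart from the threshold that defines the problem?*

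For example, suppose that a drug raises the recovery probability from 15% to 30% at every value of a continuous covariate, and let $\lambda=5\%$. The pessimistic rule treats one third of the patients and has maximum regret 0.1. The minimax regret is 0.0375. It is attained by treating each patient with probability 3/4, and that rule may harm 11.25% of the population. Thus the two criteria can disagree substantially, although they start from the same constrained problem.

In this article, we determine how large the disagreement can be under Assumptions 1 and 2 below. We make three contributions. First, we derive the identified sets of $\beta^*$ and of the oracle ITR, and we reduce the maximum regret of any rule to an optimization over two scalars. The oracle's multiplier can exceed that of the pessimistic rule by an arbitrarily large factor.

Second, we characterize minimax regret rules. A deterministic minimax rule is obtained by running the pessimistic rule at a threshold in $[\lambda,3\lambda]$. When randomization is allowed, no minimax rule guarantees the threshold, but each has worst-case harm rate below $4\lambda$. Both constants are sharp. We also find the exact tradeoff between the two criteria. For instance, a cap of $2\lambda$ raises the minimax regret by a factor of at most $6\sqrt3-9\approx1.39$, whereas a cap of $\lambda$ can raise it by an unbounded factor.

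Third, we propose estimators and bound their excess maximum regret in terms of the $L_1$ errors of the nuisance estimators.

Our work connects two lines of research. The first constrains an upper bound on harm (Li et al., 2023; Wu et al., 2025). Within it, Jin and Egami (2026) obtain finite-sample guarantees, and Scauda et al. (2026) allow multiple treatments and general baseline policies. These works seek the highest reward that the bound permits. The second applies the minimax regret criterion of Savage (1951) under partial identification (Manski, 2007, 2009; Stoye, 2012). The closest work is Ben-Michael et al. (2024), who derive minimax rules for utilities that weight benefit and harm unequally and relate such utilities to a constrained problem. Zhang et al. (2026) treat ordinal outcomes. In those minimax problems the decision maker fixes the weights, whereas here nature changes the weight on harm when it changes the harm rate.

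The oracle solves a continuous knapsack problem. Minimax regret has been studied for knapsack problems and in combinatorial optimization more generally, mainly from a computational viewpoint (Talla Nobibon and Leus, 2014; Furini et al., 2015; Mastin et al., 2015). Sun (2021) trades welfare against budget violations caused by sampling error. We know of no earlier analysis in which each state of nature prices the constraint by its own multiplier.

The paper proceeds as follows. Section 2 gives the setup, and Section 3 derives the identified sets and the maximum regret. Sections 4 and 5 study deterministic and randomized rules. Section 6 treats estimation, Section 7 works out an example, and Section 8 concludes. All proofs are in the Supplementary Material.

## 2. Setup

### 2.1 Notation

Let $X\in\mathcal X\subset\mathbb R^d$ be covariates, $A\in\{0,1\}$ a treatment, and $Y(0),Y(1)\in\{0,1\}$ potential outcomes, with 1 favorable. We observe $N$ independent copies of $(X,A,Y)$, where $Y=Y(A)$.

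**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, and $0<\mathbb P(A=1\mid X)<1$.

Write $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$. The conditional average treatment effect is $\tau=\mu_1-\mu_0$. The conditional treatment harm rate is
$$h(x)=\mathbb P\{Y(0)=1,\,Y(1)=0\mid X=x\}.$$
With $t_+=\max(t,0)$, its identified set is
$$\mathcal H=\{h\text{ measurable}:(-\tau)_+\le h\le\bar h\},$$
where $\bar h=\min(\mu_0,1-\mu_1)$ is the Fréchet–Hoeffding upper bound. An expert may supply a lower bound $\tilde\rho(x)$, compatible with the marginals, on the conditional correlation of the potential outcomes. The identified set then has the same form, with
$$\bar h=\min\Big\{\mu_0,\ 1-\mu_1,\ \mu_0(1-\mu_1)-\tilde\rho\sqrt{\mu_0(1-\mu_0)\mu_1(1-\mu_1)}\Big\}$$
(Wu et al., 2024, 2025). Our results cover both choices of $\bar h$.

An ITR is a measurable map $\pi:\mathcal X\to[0,1]$ giving the probability of treatment. It is *deterministic* if its values lie in $\{0,1\}$. We omit the argument $X$ inside expectations, write $\mathbb E(\xi;B)=\mathbb E(\xi\mathbb I_B)$, and ignore null sets. The reward, the reward shortfall and the worst-case harm rate of $\pi$ are
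$$R(\pi)=\mathbb E\{Y(0)\}+\mathbb E(\pi\tau),\qquad S(\pi)=\mathbb E(\tau_+-\pi\tau),\qquad H(\pi)=\mathbb E(\pi\bar h).$$
Thus $S(\pi)$ is the reward lost relative to the unconstrained rule $\mathbb I(\tau>0)$. We call $\pi$ *safe* if $H(\pi)\le\lambda$.

**Assumption 2.** (i) Some coordinate $Z$ of $X$ has a continuous distribution function. (ii) $0<\lambda<m:=\mathbb E(\bar h;\tau>0)$.

If $\lambda\ge m$, the rule $\mathbb I(\tau>0)$ is safe and optimal for every $h\in\mathcal H$, so there is nothing to decide.

### 2.2 Problem Description

An *oracle ITR* for $h\in\mathcal H$ maximizes $R(\pi)$ subject to $\mathbb E(\pi h)\le\lambda$. A *multiplier* for $h$ is a minimizer $\beta$ of the convex function $b\mapsto b\lambda+\mathbb E(\tau-bh)_+$ on $[0,\infty)$. Zero is a multiplier exactly when $\mathbb E(h;\tau>0)\le\lambda$. A number $\beta>0$ is a multiplier exactly when
$$\mathbb E(h;\beta h<\tau)\le\lambda\le\mathbb E(h;\beta h\le\tau).\tag{1}$$
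Without ties, (1) is the equation defining $\beta^*$ in Theorem 1 of Wu et al. (2025). We call such a pair $(h,\beta)$ a *scenario*. By the Neyman–Pearson lemma, $\pi$ is an oracle ITR exactly when it equals 1 on $\{\tau>\beta h\}$, equals 0 on $\{\tau<\beta h\}$, and has $\mathbb E(\pi h)\le\lambda$, with equality if $\beta>0$.

Following Wu et al. (2025), the utility of $\pi$ is $\mathbb E\{\pi(\tau-\beta h)\}$. Its regret relative to an oracle ITR $\pi_h^*$ is
$$\begin{aligned}
\operatorname{Reg}(\pi;h,\beta)&=\mathbb E\{(\tau-\beta h)_+-\pi(\tau-\beta h)\}\\
&=R(\pi_h^*)-R(\pi)+\beta\{\mathbb E(\pi h)-\lambda\}\\
&=S(\pi)+\mathbb E\{\beta\pi h-\min(\beta h,\tau_+)\}.
\end{aligned}\tag{2}$$
The second line shows that harm above the threshold is charged at the rate at which the oracle itself exchanges reward for harm. We study
$$M(\pi)=\sup_{(h,\beta)}\operatorname{Reg}(\pi;h,\beta),\qquad M^*=\inf_\pi M(\pi),$$
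where the supremum runs over all scenarios. An ITR is *minimax* if $M(\pi)=M^*$.

**Remark 1** (Ties are immaterial). Treating people with $\tau\le0$ never lowers regret. For rules that do not treat them, $M$ is unchanged if we admit only functions $h$ without ties, whichever multiplier is selected for each. See Lemma S3.

To define the pessimistic rules, order the individuals with $\tau>0$ by increasing $c=\bar h/\tau$, breaking ties by $Z$. For $0<t\le m$, let $\pi_t^\dagger$ treat the initial segment of this order whose worst-case harm rate is $t$. The rule $\pi^\dagger=\pi^\dagger_\lambda$ is the oracle for $\bar h$ and the target of Wu et al. (2025). We fix a multiplier $\beta^\dagger$ for $\bar h$; it is positive by Assumption 2(ii).

## 3. The Oracle ITR under Partial Identification

### 3.1 Identified Sets

Define
$$w_\beta=\min(\beta\bar h,\tau_+),\qquad J(\beta)=\mathbb E(w_\beta)-\beta\lambda.$$

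**Theorem 1** (Identified sets). Under Assumptions 1 and 2, $J$ has a unique positive root $\bar\beta$, and $\beta^\dagger<\bar\beta\le1/\lambda$. Moreover:

(a) The multipliers of the functions in $\mathcal H$ form the interval $[0,\bar\beta]$.

(b) For $B\subset\{\tau>0\}$, the rule $\mathbb I_B$ is an oracle ITR for some $h\in\mathcal H$ if and only if some $\beta\ge0$ satisfies $\{\tau>\beta\bar h\}\subset B$ and $\mathbb E(w_\beta;B)\ge\beta\lambda$.

(c) The largest set treated by every oracle ITR for every $h\in\mathcal H$ is $\{\tau>0,\ \tau\ge\bar\beta\bar h\}$.

The largest harm function therefore does not give the largest multiplier. Lowering the harm rate of untreated people makes them competitors for the harm budget, which raises its price. In particular, the pessimistic rule may treat people whom the true oracle would not.

### 3.2 The Maximum Regret

The next result removes the unknown function $h$ from the problem.

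**Theorem 2** (Maximum regret). Suppose that Assumptions 1 and 2 hold.

(a) For every ITR $\pi$,
$$M(\pi)=S(\pi)+\sup_{0\le\beta\le1/\lambda}\ \inf_{\kappa\ge0}\Big[\mathbb E\max\big\{0,\ \beta\pi\bar h-\tau_+,\ (\kappa-1+\pi)w_\beta\big\}-\kappa\beta\lambda\Big].\tag{3}$$

(b) $M(\pi)\ge S(\pi)$, with equality if $\pi$ is safe. Hence $\pi^\dagger$ minimizes $M$ among safe ITRs.

(c) There is a minimax ITR that vanishes on $\{\tau\le0\}$ and is a nonincreasing function of $c$ on $\{\tau>0\}$.

The three terms in the maximum correspond to three choices for nature at an individual with $\tau>0$. It can make treatment harmless, or make it as harmful as possible, or choose the largest harm rate at which the oracle is still willing to treat. Nature must make the third choice often enough to exhaust the oracle's budget, since otherwise the price $\beta$ would fall. The scalar $\kappa$ is the multiplier of this requirement.

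## 4. A Deterministic Strategy

We first consider deterministic ITRs, the class used by Wu et al. (2025). Their ranking of individuals remains optimal, and only the threshold changes.

**Theorem 3** (Deterministic minimax ITR). Under Assumptions 1 and 2, there is $\lambda'\in[\lambda,\min(3\lambda,m)]$ such that $\pi^\dagger_{\lambda'}$ minimizes $M$ among all deterministic ITRs. The constant 3 cannot be lowered: in some populations the only deterministic minimizer has $H(\pi)=3\lambda$.

The threshold $\lambda'$ is found by a one-dimensional search using (3).

## 5. Improved Strategy by Randomization

### 5.1 A Closed-Form Rule

If $\beta$ were a fixed constant, the minimax regret allocation of Manski (2007, 2009) would treat an individual having $\tau>0$ with probability $\min\{1,\tau/(\beta\bar h)\}$. We offer this lottery, at the largest possible price $\bar\beta$, to those whom the pessimistic rule rejects:
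$$\pi^\sharp=\pi^\dagger+(1-\pi^\dagger)\frac{\tau_+}{\bar\beta\,\bar h}.$$
The second term is read as zero where $\pi^\dagger=1$ or $\tau\le0$.

**Proposition 1.** Under Assumptions 1 and 2,
$$M(\pi^\sharp)=S(\pi^\sharp)<M(\pi^\dagger),\qquad 0<M(\pi^\sharp)\le4M^*,\qquad H(\pi^\sharp)\le(2-\beta^\dagger/\bar\beta)\lambda.$$

Thus the pessimistic rule is never minimax once randomization is allowed.

### 5.2 The Minimax ITRs

Consider the relaxed harm constraint
$$\mathbb E(\pi h)\le\mathbb E\min(h,\tau_+/\beta)\quad\text{for every scenario }(h,\beta)\text{ with }\beta>0.\tag{4}$$
By (1), its right side is at least $\lambda$. Let $\mathcal E$ be the convex set of ITRs satisfying (4). By (2) and Theorem 2(b), $\mathcal E=\{\pi:M(\pi)=S(\pi)\}$.

**Theorem 4** (Randomized minimax ITRs). Suppose that Assumptions 1 and 2 hold.

(a) An ITR is minimax if and only if it maximizes $R$ over $\mathcal E$.

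(b) Every minimax ITR satisfies
$$\lambda<H(\pi)<4\lambda,$$
and neither constant can be improved. More precisely, if $H(\pi)=k^2\lambda$ with $k>0$, then
$$\frac{k(k-1)}2\,M(\pi^\dagger)\le M^*<M(\pi^\dagger).\tag{5}$$

Part (a) turns minimax regret back into constrained reward maximization. It also shows that the minimax regret equals the reward that a minimax rule gives up. Inequality (5) says that a minimax rule can exceed the threshold by a large factor only when its relative gain over the pessimistic rule is small.

### 5.3 The Tradeoff between Harm and Regret

Suppose that the decision maker targets $\lambda$ but imposes a hard cap of $K\lambda$. The largest possible cost of this cap is
$$\Gamma(K)=\sup\frac{\inf\{M(\pi):H(\pi)\le K\lambda\}}{M^*},$$
where the supremum runs over all populations, upper bounds $\bar h$ and thresholds satisfying Assumptions 1 and 2.

**Theorem 5** (Exact tradeoff). We have $\Gamma(1)=\infty$, and $\Gamma(K)=1$ for $K\ge4$. For $1<K<4$,
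$$\Gamma(K)=(1-Kp_K)\Big(\frac{1+p_K}{1-p_K}\Big)^2>1,\qquad p_K=2-\sqrt{5-4/K}.$$
For $K>1$, in every such population, a convex combination of $\pi^\dagger$ and a minimax ITR respects the cap and has maximum regret at most $\Gamma(K)M^*$.

The formula gives $\Gamma(1+\epsilon)\sim1/\epsilon$ as $\epsilon\downarrow0$, and the following values.

| $K$ | 1 | 1.1 | 1.25 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|---|
| $\Gamma(K)$ | $\infty$ | 10.08 | 4.17 | 2.27 | 1.39 | 1.05 | 1 |

## 6. Estimation

### 6.1 Estimation Procedure

**Algorithm 1.**

*Step 1 (nuisance training).* Split the sample into two halves. On the first, fit estimators $\hat\tau$ of $\tau$ and $\hat h$ of $\bar h$, with values in $[-1,1]$ and $[0,1]$. Put $\hat c=\hat h/\hat\tau$ on $\{\hat\tau>0\}$.

*Step 2 (empirical maximum regret).* Let $\hat M(\pi)$ be the right side of (3), with $(\tau,\bar h)$ replaced by $(\hat\tau,\hat h)$ and expectations replaced by averages over the second half.

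*Step 3 (minimization).* Let $\hat\pi$ minimize $\hat M$, to within $1/N$, over the rules $\mathbb I(\hat\tau>0)\psi(\hat c)$ with $\psi$ nonincreasing and $[0,1]$-valued. Let $\hat\pi_{\rm det}$ do the same over the initial segments of $\{\hat\tau>0\}$, ordered by $\hat c$ with ties broken by $Z$.

The first minimization in Step 3 is convex, and the second is a search over one cutoff.

### 6.2 Theoretical Analysis

**Condition 1.** $\mathbb E|\hat\tau-\tau|+\mathbb E|\hat h-\bar h|=O_{\mathbb P}(a_N)$ for some $a_N\to0$, where the expectations are over a new $X$.

**Theorem 6.** For a fixed population satisfying Assumptions 1 and 2, and under Condition 1,
$$M(\hat\pi)-M^*=O_{\mathbb P}(a_N+N^{-1/2}),\qquad\mathbb P\{H(\hat\pi)<4\lambda\}\to1.$$
The same rate holds for $M(\hat\pi_{\rm det})$ minus the minimum of $M$ over deterministic ITRs.

Theorem 6 needs neither a margin condition nor uniform consistency. Its benchmark is the minimax regret against the unidentified oracle, so the rate is not comparable with the excess-risk rate of Wu et al. (2025), whose benchmark is $\pi^\dagger$.

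## 7. An Exactly Solvable Example

Call a population *homogeneous* if $\tau$ and $\bar h$ are positive constants. Its true harm rate may still vary with $x$. Put $p=\lambda/\bar h$; every $p\in(0,1)$ occurs for a suitable $\lambda$.

**Proposition 2.** In a homogeneous population satisfying Assumptions 1 and 2:

(a) $\bar\beta/\beta^\dagger=1/p$, $\ M(\pi^\dagger)=\tau(1-p)$, and $M(\pi^\sharp)=\tau(1-p)^2$.

(b) The constant rule $4p/(1+p)^2$ is minimax, and $M^*=\tau(1-p)^2/(1+p)^2$. Every minimax ITR has $H(\pi)=4\lambda/(1+p)^2$.

(c) If $p=1/3$, the only minimizer of $M$ among deterministic ITRs is $\pi\equiv1$, with $M=\tau/3$.

These formulas give the sharpness claims in Theorems 3 and 4. Letting $p\to1$ shows that the factor 4 in Proposition 1 is also sharp. The example in Section 1 has $\tau=\bar h=0.15$ and $\lambda=0.05$, which gives the following values.

| Rule | Proportion treated | Worst-case harm rate | Maximum regret |
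|---|---|---|---|
| Pessimistic $\pi^\dagger$ | 1/3 | 0.0500 | 0.1000 |
| Closed-form $\pi^\sharp$ | 5/9 | 0.0833 | 0.0667 |
| Randomized minimax | 3/4 | 0.1125 | 0.0375 |
| Deterministic minimax | 1 | 0.1500 | 0.0500 |

## 8. Conclusion

Minimax regret can be applied to harm-constrained ITRs even though the price of harm is unidentified. If the threshold must hold in every scenario, the pessimistic rule is the right choice. If it is a target, randomized minimax rules exceed it in the worst case by a factor below four, and Theorem 5 gives the largest possible cost of each intermediate cap.

The analysis uses the fact that zero harm is compatible with the data wherever $\tau>0$. An expert's *upper* bound on the correlation can rule this out, and our theorems do not cover that case. They also do not cover purely discrete covariates or several simultaneous harm constraints. For a general population, we obtain the randomized minimax rule from a convex problem rather than in closed form.

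---

# Supplementary Material

## S1. Technical Proofs

Throughout, let $D^\dagger=\{\pi^\dagger=1\}$ and $q=S(\pi^\dagger)$. Assumption 2(ii) gives $q>0$. We have $\tau\ge\beta^\dagger\bar h$ on $D^\dagger$ and $\tau_+\le\beta^\dagger\bar h$ off it. Hence
$$\mathbb E(w_{\beta^\dagger})=\beta^\dagger\lambda+q,\qquad J(\beta^\dagger)=q.\tag{S1}$$

Let $Q$ be the finite measure on $\{\tau>0\}$ with density $\tau$ relative to the law of $X$. Let $V(x)$ be the $Q$-mass of the individuals who precede $x$ in the order of Section 2.2. By Assumption 2(i), $V$ maps $Q$ to Lebesgue measure on $[0,\mathbb E\tau_+]$, and $c=c^*(V)$ for a nondecreasing function $c^*$. The initial segments are the sets $\{V\le v\}$.

### S1.1 Proof of Theorem 1

The function $J$ is continuous and concave, with $J(0)=0$, $J(\beta^\dagger)>0$ and $J(\beta)\le1-\beta\lambda$. It therefore has a unique positive root $\bar\beta\in(\beta^\dagger,1/\lambda]$. It is positive on $(0,\bar\beta)$ and negative beyond $\bar\beta$.

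(b) Let $\mathbb I_B$ be an oracle ITR in the scenario $(h,\beta)$. Then $B\supset\{\tau>\beta h\}\supset\{\tau>\beta\bar h\}$. On $B$ we have $\beta h\le w_\beta$, so $\beta\lambda=\beta\,\mathbb E(h;B)\le\mathbb E(w_\beta;B)$.

Conversely, if the conditions hold with $\beta=0$, then $B=\{\tau>0\}$ and we take $h=(-\tau)_+$. If they hold with $\beta>0$, put $h=\bar h$ off $B$ and $h=aw_\beta/\beta$ on $B$, with $a\in(0,1]$ chosen so that $\mathbb E(h;B)=\lambda$. Then $\{\beta h<\tau\}\subset B\subset\{\beta h\le\tau\}$. Thus $\beta$ is a multiplier and $\mathbb I_B$ is an oracle ITR.

(a) By (1), a positive multiplier satisfies $\beta\lambda\le\mathbb E(w_\beta)$, so $\beta\le\bar\beta$. The construction above with $B=\{\tau>0\}$ realizes every $\beta\in[0,\bar\beta]$.

(c) If $\beta<\bar\beta$, then $\tau>\beta h$ on the stated set, so every oracle treats it. If $\beta=\bar\beta$, an oracle $\pi$ satisfies
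$$\mathbb E(w_{\bar\beta})=\bar\beta\lambda=\bar\beta\,\mathbb E(\pi h)\le\mathbb E(\pi w_{\bar\beta}).$$
This forces $\pi=1$ wherever $w_{\bar\beta}>0$. Every oracle also treats $\{\tau>0,\bar h=0\}$.

For maximality, note first that $\mathbb I(\tau>0)$ is an oracle, which excludes $\{\tau\le0\}$. Next let $G\subset\{0<\tau<\bar\beta\bar h\}$ have positive probability. Choose $\beta\in(0,\bar\beta)$ such that $G\cap\{\tau\le\beta\bar h\}$ has positive probability, and a subset $G'$ of it with $0<\mathbb P(G')<J(\beta)$. By (b), $\{\tau>0\}\setminus G'$ is the treated set of an oracle. ∎

### S1.2 Proofs of Theorem 2 and Remark 1

A *triple* $(\beta,f,g)$ consists of $\beta\in[0,1/\lambda]$ and measurable functions $f,g\ge0$ with $f+g\le1$. It is *feasible* if $\mathbb E(fw_\beta)\ge\beta\lambda$. Put
$$O_\pi(\beta,f,g)=\mathbb E\{g(\beta\pi\bar h-\tau_+)-f(1-\pi)w_\beta\}.$$

**Lemma S1.** $M(\pi)-S(\pi)$ is the supremum of $O_\pi$ over feasible triples.

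*Proof.* At $\beta=0$ both problems have value zero, so let $\beta>0$. To a scenario $(h,\beta)$ associate
$$g=\mathbb I(\beta h>\tau),\qquad f=\mathbb I(\beta h\le\tau)\,\beta h/w_\beta,\tag{S2}$$
with $0/0=0$. This triple is feasible by (1). On $\{\beta h>\tau\}$, the last integrand in (2) equals $\beta\pi h-\tau_+\le\beta\pi\bar h-\tau_+$. Elsewhere it equals $-f(1-\pi)w_\beta$. Hence $\operatorname{Reg}(\pi;h,\beta)\le S(\pi)+O_\pi(\beta,f,g)$.

Conversely, take a feasible triple. The law of $X$ is atomless. By the theorem of Dvoretzky et al. (1951), we may therefore replace $f$ and $g$ by indicators of disjoint sets $F$ and $G$ while preserving their integrals against any finite list of integrable functions. In particular, we can preserve feasibility and $O_\pi$. Define $h\in\mathcal H$ by
$$h=\bar h\ \text{ on }G\cup\{\tau\le0\},\qquad h=w_\beta/\beta\ \text{ on }F\cap\{\tau>0\},\qquad h=0\ \text{ elsewhere}.$$
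The last integrand in (2) is pointwise at least the integrand of $O_\pi$, and the right inequality in (1) holds. If the left inequality fails, multiply $h$ on $\{\beta h<\tau\}$ by the constant less than one that makes it an equality. The integrand there is $-(1-\pi)\beta h$, so it does not decrease. We obtain a scenario with regret at least $S(\pi)+O_\pi$. ∎

**Lemma S2.** For each ITR $\pi$ there is an ITR that vanishes on $\{\tau\le0\}$, is a nonincreasing function of $c$ elsewhere, and makes the right side of (3) no larger. If $\pi$ is deterministic, some initial segment also makes it no larger.

*Proof.* On $\{\tau\le0\}$, the integrands of $S$ and of the expectation in (3) sum to $\pi(\beta\bar h-\tau)\ge0$. So we may set $\pi=0$ there. Then $S(\pi)=\int(1-\pi)\,dQ$, and the expectation in (3) is $\int\varphi(\beta c,\pi)\,dQ$, where
$$\varphi(z,a)=\max\{0,\ az-1,\ (\kappa-1+a)\min(z,1)\}.$$
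We have $\varphi(z,a)=\int_0^z\varphi'(t,a)\,dt$, with
$$\varphi'(t,a)=\begin{cases}(\kappa-1+a)_+,&t<1,\\ a\,\mathbb I\{at>1,\ a(t-1)>\kappa\},&t>1.\end{cases}$$
Both expressions are nondecreasing in $a$.

Replace $\pi$ by the nonincreasing function of $V$ that has the same distribution under $Q$. This preserves $S$. Since $\mathbb I(\beta c>t)$ is nondecreasing in $V$, the Hardy–Littlewood rearrangement inequality shows that $\int\mathbb I(\beta c>t)\varphi'(t,\pi)\,dQ$ does not increase. Integrating over $t$, neither does $\int\varphi(\beta c,\pi)\,dQ$, for any $(\beta,\kappa)$. A deterministic rule has now become an initial segment.

For a general rule, take in addition its conditional mean given $c$ under $Q$. This is a nonincreasing function of $c$ with the same $S$. Since $\varphi$ is convex in $a$, Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.* (a) Fix $\beta$. The supremum of $O_\pi$ over feasible $(f,g)$ equals
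$$\sup_{f,g}\ \inf_{\kappa\ge0}\big[O_\pi(\beta,f,g)+\kappa\{\mathbb E(fw_\beta)-\beta\lambda\}\big].$$
The pairs $(f,g)$ form a convex, weakly compact subset of $L_2\times L_2$, and the bracket is continuous and affine in each of $(f,g)$ and $\kappa$. The minimax theorem of Sion (1958) allows us to exchange the supremum and infimum. Maximizing pointwise over $(f,g)$ and applying Lemma S1 gives (3).

(b) The scenario $((-\tau)_+,0)$ has regret $S(\pi)$. If $\pi$ is safe, then (1) gives $\beta\,\mathbb E(\pi h)\le\beta\lambda\le\mathbb E\min(\beta h,\tau_+)$ in every scenario. So $M(\pi)=S(\pi)$ by (2). The rule $\pi^\dagger$ minimizes $S$ among safe rules.

(c) The ITRs form a weakly compact subset of $L_2$. As a supremum of continuous affine functions, $M$ is weakly lower semicontinuous, so it has a minimizer. Now apply Lemma S2. ∎

Call $h$ *tie-free* if $\mathbb P(\tau=bh>0)=0$ for all $b>0$.

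**Lemma S3.** Suppose that $\pi=0$ on $\{\tau\le0\}$. For each $\epsilon>0$ there is a tie-free $h\in\mathcal H$ all of whose multipliers give regret at least $M(\pi)-\epsilon$.

*Proof.* If $M(\pi)=S(\pi)$, take $h=(-\tau)_+$, whose only multiplier is zero. Otherwise take a nearly maximizing scenario with regret above $S(\pi)$. By (2), $\beta>0$ and $\mathbb P(\beta h>\tau>0)>0$. Reset $h$ to $\tau/\beta$ on a subset of this event of small positive probability. Then multiply $h$ on $\{\beta h<\tau\}$ by a constant slightly less than one. The regret changes arbitrarily little, and both inequalities in (1) become strict. So $\beta$ is now the unique multiplier.

Let $U$ be the distribution function of $Z$ evaluated at $Z$. For $s\in(0,1)$, let $h_s=(1-sU)h$ on $\{\tau>0\}$ and $h_s=h$ elsewhere. Two sets $\{\tau=bh_s>0\}$ and $\{\tau=b'h_{s'}>0\}$ with $s\ne s'$ intersect in a null set, because at most one value of $U$ is possible on the intersection. Thus $h_s$ is tie-free for all but countably many $s$. As $s\to0$, the convex functions defining the multipliers converge locally uniformly. Their minimizers therefore converge to $\beta$, and the regrets converge as well. ∎

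### S1.3 Proof of Theorem 3

By Lemma S2, it suffices to consider initial segments $\{V\le v\}$. Their maximum regret is continuous in $v$, because $|M(\pi)-M(\pi')|\le(1+\bar\beta)\mathbb E|\pi-\pi'|$. By Theorem 2(b), it decreases in $v$ as long as the segment is safe. It remains to prove the following claim when $m>3\lambda$.

*If $D=\{V\le v\}$ has $H(\mathbb I_D)=3\lambda$, then $M(\mathbb I_{D'})\ge M(\mathbb I_D)$ for every initial segment $D'\supset D$.*

Complements below are taken within $\{\tau>0\}$. For $0\le u\le v$, define
$$G_u=\{v-u<V\le v\},\qquad s(u)=\int_{G_u}c\,dQ,\qquad W(\beta)=\int_D\min(\beta c,1)\,dQ,$$
$$\delta(u,\beta)=\beta\lambda-W(\beta)+u,\qquad\Psi(u,\beta)=\beta s(u)-u-\delta(u,\beta)_+.$$
Let $\mathcal K=\{(u,\beta)\in[0,v]\times[0,\bar\beta]:u\le J(\beta)\}$. This set is compact, and $\Psi$ is continuous.

*Step 1: $M(\mathbb I_D)\le Q(D^c)+\max_{\mathcal K}\Psi$.* Take a feasible triple. Setting $g=0$ outside $D\cap\{\beta c>1\}$ does not decrease $O_{\mathbb I_D}$. Put $u=\int g\,dQ$. Feasibility and $f\le1-g$ give
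$$u\le J(\beta),\qquad\int_{D^c}f\min(\beta c,1)\,dQ\ge\delta(u,\beta)_+.$$
Also $\int gc\,dQ\le s(u)$, because $G_u$ contains the largest values of $c$ in $D$. Hence $O_{\mathbb I_D}\le\Psi(u,\beta)$, and Lemma S1 applies.

*Step 2: choice of a maximizer.* The ratio $W(\beta)/\beta$ moves continuously from $3\lambda$ to $0$ as $\beta$ increases. Where it equals $2\lambda$, we have $J(\beta)\ge W(\beta)-\beta\lambda>0$, and $\beta c>1$ on a part of $D$ of positive mass. Taking $u>0$ small shows that $\max_{\mathcal K}\Psi>0$.

Choose a maximizer $(u,\beta)$ with the largest $\beta$. Removing from $G_u$ the points with $\beta c\le1$ does not decrease $\Psi$ and keeps the pair in $\mathcal K$. So we may assume that $\beta c>1$ on $G_u$. Since $\Psi(u,\beta)>0$, both $u$ and $\beta$ are positive.

*Step 3: $u=J(\beta)$.* Suppose that $u<J(\beta)$. If $\delta(u,\beta)<0$ or $s(u)\ge\lambda$, a small increase in $\beta$ stays in $\mathcal K$ and does not decrease $\Psi$. This contradicts the choice of $\beta$. Hence $\delta(u,\beta)\ge0$ and $s:=s(u)<\lambda$. Put
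$$\sigma=\int_{D\cap\{\beta c\le1\}}c\,dQ,\qquad F=(D\setminus G_u)\cap\{\beta c>1\}.$$
Since $W(\beta)=\beta\sigma+Q(F)+u$, the inequality $\delta\ge0$ reads $Q(F)\le\beta(\lambda-\sigma)$. Thus $\sigma\le\lambda$, and $\int_Fc\,dQ=3\lambda-s-\sigma>0$. It follows that $Q(F)>0$, $\sigma<\lambda$ and $u<v$.

Let $c_0$ be the left limit of $c^*$ at $v-u$. Since $c\le c_0$ on $F$,
$$3\lambda-s-\sigma\le c_0\,Q(F)\le\beta c_0(\lambda-\sigma).\tag{S3}$$
The right derivative of $s(\cdot)$ at $u$ is $c_0$, and the left derivative of $W$ at $\beta$ is $\sigma$. Move to the point $(u+(\lambda-\sigma)\epsilon,\ \beta-\epsilon)$, which lies in $\mathcal K$ for small $\epsilon>0$. Then $\delta$ changes by $o(\epsilon)$. By (S3), $\Psi$ changes by
$$\epsilon\{(\beta c_0-1)(\lambda-\sigma)-s\}+o(\epsilon)\ge2\epsilon(\lambda-s)+o(\epsilon)>0.$$
This contradicts maximality.

*Step 4: conclusion.* Since $u=J(\beta)$, the triple with $g=\mathbb I_{G_u}$ and $f=1-g$ is feasible. We have $\beta c>1$ on $D^c$. So for each initial segment $D'\supset D$, Lemma S1 gives
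$$M(\mathbb I_{D'})\ge Q(D'^c)+\{\beta s(u)-u-Q(D'^c)\}=\beta s(u)-u.$$
Also $J(\beta)=W(\beta)+Q(D^c)-\beta\lambda$, so $\delta(u,\beta)=Q(D^c)$. Step 1 then gives $M(\mathbb I_D)\le\beta s(u)-u$, which proves the claim.

Sharpness follows from Proposition 2(c), proved in Section S1.6. ∎

### S1.4 Proof of Proposition 1

Put $r=\beta^\dagger/\bar\beta<1$ and $C=\{\tau>0\}\setminus D^\dagger$. On $C$ we have $0<\pi^\sharp\le r$. Hence $0<S(\pi^\sharp)<q=M(\pi^\dagger)$.

*Maximum regret.* Take a scenario with $\beta>0$, so that $\beta\le\bar\beta$. Consider the last integrand in (2) for $\pi^\sharp$. It vanishes on $\{\tau\le0\}$, and elsewhere it is bounded as follows.

- On $D^\dagger$ it equals $(\beta h-\tau)_+$. This is at most $(1-r)\beta h\,\mathbb I(\beta h>\tau)$, because $\tau\ge\beta^\dagger\bar h\ge r\beta h$.
- On $C\cap\{\beta h>\tau\}$ it equals $\beta\pi^\sharp h-\tau\le0$.
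- On $C\cap\{\beta h\le\tau\}$ it equals $-(1-\pi^\sharp)\beta h\le-(1-r)\beta h$.

Since $\mathbb E(h;D^\dagger)\le\lambda$, condition (1) gives
$$\mathbb E(h;D^\dagger,\beta h>\tau)\le\lambda-\mathbb E(h;D^\dagger,\beta h\le\tau)\le\mathbb E(h;C,\beta h\le\tau).$$
The integrand therefore has nonpositive expectation, and $M(\pi^\sharp)=S(\pi^\sharp)$.

*Harm.* We have $H(\pi^\sharp)=\lambda+q/\bar\beta$. By (S1), $\bar\beta\lambda=\mathbb E(w_{\bar\beta})\ge\beta^\dagger\lambda+q$. Hence $H(\pi^\sharp)\le(2-r)\lambda$.

*Comparison with $M^*$.* Let $\pi$ be any ITR, and define $\beta$ by $1/\beta=(1/\beta^\dagger+1/\bar\beta)/2$. Put
$$f=\mathbb I_{D^\dagger}+\tfrac12\mathbb I_C,\qquad g=\tfrac12\mathbb I_C\,\mathbb I(\beta\pi\bar h>\tau).$$
The function $\theta\mapsto\mathbb E\{\min(\bar h,\theta\tau);D^\dagger\}$ is concave. It equals $\lambda$ at $1/\beta^\dagger$ and $\lambda-q/\bar\beta$ at $1/\bar\beta$. Since $w_\beta=\tau$ on $C$,
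$$\mathbb E(fw_\beta)/\beta\ge\lambda-q/(2\bar\beta)+q/(2\beta)\ge\lambda.$$
So the triple is feasible. The integrand of $S(\pi)+O_\pi$ is nonnegative off $C$. On $C$ it equals
$$\tfrac12\max\{(1-\pi)\tau,\ \pi(\beta\bar h-\tau)\}\ge\frac\tau2\Big(1-\frac{\tau}{\beta\bar h}\Big)\ge\frac\tau4(1-\pi^\sharp),$$
where the last step uses $\tau\le\beta^\dagger\bar h$. Lemma S1 gives $M(\pi)\ge S(\pi^\sharp)/4$. ∎

### S1.5 Proof of Theorem 4

The proof uses two lemmas.

**Lemma S4.** Every minimax ITR belongs to $\mathcal E$.

*Proof.* Suppose that $e=M(\pi)-S(\pi)>0$. We construct a rule with smaller maximum regret. Put $\eta=e/8$ and $\beta_0=e/2$, and choose an integer $j$ with $\{(1+\eta)/(1+2\eta)\}^j\le e/8$. Let $y=\pi\bar h/\tau$ on $\{\tau>0\}$ and $y=\infty$ elsewhere. Define
$$\omega=\min\Big\{1,\frac{\beta_0\,y}{1+2\eta}\Big\}^j,\qquad\pi_t=\pi(1-t\omega),\quad0<t<1.$$
In each scenario,
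$$\operatorname{Reg}(\pi_t;h,\beta)=\operatorname{Reg}(\pi;h,\beta)+tL,\qquad L=\mathbb E\{\pi\omega(\tau-\beta h)\}\le1.$$
It suffices to find $\delta\in(0,e/2]$ such that $L\le-\delta$ whenever $\operatorname{Reg}(\pi;h,\beta)\ge M(\pi)-\delta$. Indeed, for small $t$ we then have $M(\pi_t)\le M(\pi)-\min(t\delta,\delta-t)<M(\pi)$.

Consider such a scenario, with $\delta\le e/2$ still to be chosen. The last integrand in (2) is at most $(\beta\pi h-\tau_+)_+$. Hence $\mathbb E(\beta\pi h-\tau_+)_+\ge e/2$, and in particular $\beta\ge\beta_0$. Put $\omega_\beta=(\beta_0/\beta)^j$.

*The negative part of $L$.* Let $B=\{\beta\pi h>(1+2\eta)\tau_+\}$. Then $\mathbb E(\beta\pi h-\tau_+;B)\ge e/2-2\eta=e/4$. On $B$ we have $\omega\ge\omega_\beta$ and $\pi(\beta h-\tau)\ge\beta\pi h-\tau_+$. Therefore
$$\mathbb E\{\pi\omega(\beta h-\tau)_+\}\ge e\,\omega_\beta/4.$$

*The positive part of $L$.* Where $\beta y<1+\eta$, we have $\omega\le e\,\omega_\beta/8$. It remains to consider $B'=\{\beta h<\tau,\ \beta y\ge1+\eta\}$. On $B'$, the triple (S2) has $f=\beta h/\tau$ and $g=0$. Changing $g$ to $1-f$ on $B'$ preserves feasibility and raises $O_\pi$ by
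$$\mathbb E\{(1-f)(\beta\pi\bar h-\tau);B'\}\ge\eta\,\mathbb E(\tau-\beta h;B').$$
Before the change $O_\pi\ge e-\delta$, and after it $O_\pi\le e$ by Lemma S1. So $\mathbb E(\tau-\beta h;B')\le\delta/\eta$, and
$$\mathbb E\{\pi\omega(\tau-\beta h)_+\}\le e\,\omega_\beta/8+\delta/\eta.$$

Combining the two parts and using $\beta\le\bar\beta$ gives
$$L\le\delta/\eta-(e/8)(\beta_0/\bar\beta)^j.$$
This is at most $-\delta$ for all sufficiently small $\delta$, uniformly over the scenarios considered. ∎

**Lemma S5.** Let $\pi\in\mathcal E$ have $H(\pi)=k^2\lambda$ with $k>1$, and put $b=\beta^\dagger\lambda$. Then
$$S(\pi)\ge q-(k^2-1)b,\qquad S(\pi)\ge(k-1)^2(q+b).\tag{S4}$$
Consequently, $S(\pi)\ge qk(k-1)/2$.

*Proof.* The first inequality follows by integrating $(\pi-\pi^\dagger)(\tau-\beta^\dagger\bar h)\le0$.

Since $\pi\in\mathcal E$, every feasible triple has $O_\pi\le0$. The feasible triple $(\beta^\dagger,\pi^\dagger,1-\pi^\dagger)$ has $O_\pi=k^2b-b-q$. By (S1), it follows that $\mathbb E(w_{\beta^\dagger})/\beta^\dagger\ge k^2\lambda>k\lambda$. Since $\mathbb E(w_{\bar\beta})/\bar\beta=\lambda$, there is $\beta\in(\beta^\dagger,\bar\beta)$ with
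$$k\beta\lambda=\mathbb E(w_\beta)\ge\mathbb E(w_{\beta^\dagger})=q+b.$$
At this $\beta$, the choice $f=1/k$ and $g=(1-1/k)\,\mathbb I(\beta\pi\bar h>\tau_+)$ is feasible. The inequality $O_\pi\le0$ gives
$$(k-1)\,\mathbb E(\beta\pi\bar h-\tau_+)_+\le\mathbb E\{(1-\pi)w_\beta\}\le S(\pi).$$
Moreover,
$$\mathbb E(\beta\pi\bar h-\tau_+)_+\ge\beta H(\pi)-\mathbb E(w_\beta)=(k-1)k\beta\lambda\ge(k-1)(q+b).$$
This proves the second inequality.

Finally, average the two inequalities in (S4) with weights $(k-1)/(2k)$ and $(k+1)/(2k)$. The terms in $b$ cancel, and the coefficient of $q$ is $k(k-1)/2$. ∎

*Proof of Theorem 4.* A minimax ITR exists by Theorem 2(c). Every such rule lies in $\mathcal E$ by Lemma S4, and $M=S$ on $\mathcal E$. This proves (a).

Proposition 1 gives $M^*<q$, whereas every safe rule has $M\ge q$. So a minimax rule has $k>1$. Lemma S5 now gives (5), which implies $k(k-1)<2$, that is, $k<2$. Sharpness follows from Proposition 2(b) by letting $p\to0$ and $p\to1$. ∎

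### S1.6 Proof of Proposition 2

(a) Here $\beta^\dagger=\tau/\bar h$ and $\bar\beta=\tau/\lambda$. The rule $\pi^\dagger$ treats a proportion $p$, and $\pi^\sharp=p$ on the remainder. Both rules have $M=S$.

(b) Consider a constant rule $\pi\equiv a$ and a feasible triple, and put $z=\beta\bar h/\tau$. If $az\le1$, then $O_\pi\le0$. Otherwise $z>1$, so $\mathbb Ef\ge zp$ and $\mathbb Eg\le1-zp$. Hence
$$\frac{O_\pi}{\tau}\le(1-zp)(az-1)-zp(1-a)=az(1+p-zp)-1\le\frac{a(1+p)^2}{4p}-1.\tag{S5}$$
Thus the constant rule $a=4p/(1+p)^2$ lies in $\mathcal E$, and its maximum regret is $\tau(1-p)^2/(1+p)^2$.

Conversely, a minimax rule lies in $\mathcal E$ and has $k>1$. Since $b=p\tau$ and $q=(1-p)\tau$, (S4) gives
$$M^*\ge\tau\max\{1-k^2p,\ (k-1)^2\}.$$
The first term decreases in $k$ and the second increases. Both equal $(1-p)^2/(1+p)^2$ at $k=2/(1+p)$, which proves the formula for $M^*$. Every minimax rule has $S(\pi)=M^*$, and this determines $\mathbb E\pi$ and $H(\pi)$.

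(c) Let $p=1/3$. By (S5), the rule $\pi\equiv1$ has $M\le\tau/3$. Now let a deterministic rule treat a proportion $a$. If $a\le p$, then $M\ge S\ge2\tau/3$. Otherwise take $z=(a+p)/(2p)$, $f=\pi(a+p)/(2a)$ and $g=\pi-f$. This triple is feasible, and Lemma S1 gives
$$\frac{M(\pi)}\tau\ge1-a+\frac{(a-p)^2}{4p}=\frac13+\frac34(1-a)^2.$$
So the minimum is $\tau/3$, attained only at $a=1$. ∎

### S1.7 Proof of Theorem 5

Put $\gamma_K(p)=(1-Kp)(1+p)^2/(1-p)^2$. We show that $\Gamma(K)=\sup_{0\le p<1}\gamma_K(p)$.

*Upper bound.* Let $\pi$ be minimax, with $H(\pi)=k^2\lambda$ and $1<k<2$. If $k^2\le K$, the ratio defining $\Gamma(K)$ is $1=\gamma_K(0)$. Otherwise put $t=(K-1)/(k^2-1)$. The rule $t\pi+(1-t)\pi^\dagger$ has worst-case harm rate $K\lambda$ and belongs to the convex set $\mathcal E$. Its maximum regret is therefore $tM^*+(1-t)q$. By (5), the ratio is at most
$$t+\frac{2(1-t)}{k(k-1)}=\gamma_K\Big(\frac2k-1\Big).$$
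To check this identity, note that both sides are affine in $K$. They equal $2/\{k(k-1)\}$ at $K=1$ and equal 1 at $K=k^2$.

*Lower bound.* In a homogeneous population, a rule with $H(\pi)\le K\lambda$ has $M(\pi)\ge S(\pi)\ge\tau(1-Kp)$. By Proposition 2(b), the ratio is at least $\gamma_K(p)$. This holds for every $p\in(0,1)$, and $\gamma_K$ is continuous at zero.

*Evaluation.* For $K=1$, $\gamma_K(p)\to\infty$ as $p\to1$. For $K>1$, only $p<1/K$ matters. There the derivative of $\log\gamma_K$ is $4/(1-p^2)-K/(1-Kp)$, which has the sign of $p^2-4p+4/K-1$. If $K\ge4$, the maximum is at $p=0$. If $1<K<4$, the function increases strictly up to the root $p_K\in(0,1/K)$ and decreases afterwards. ∎

### S1.8 Proof of Theorem 6

The right side of (3) is defined for any covariate distribution and any functions $\tau\in[-1,1]$ and $\bar h\in[0,1]$. The duality argument in the proof of Theorem 2(a) shows that it always equals $S$ plus the supremum of $O_\pi$ over feasible triples.

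**Lemma S6.** Let $\beta^\dagger$ and $q$ be the constants of the true population. Consider any distribution and functions as above whose own function $J$ satisfies $J(\beta^\dagger)\ge q/2$. For these, the right side of (3) is unchanged when $\kappa$ is restricted to $[0,\kappa_0]$, where $\kappa_0=6/(\lambda q)$.

*Proof.* Write $\nu=\beta\lambda-\mathbb E(fw_\beta)$. By the minimax theorem, the restricted expression is $S(\pi)+\sup(O_\pi-\kappa_0\nu_+)$, with the supremum over all triples. So it suffices to turn a triple with $\nu>0$ into a feasible one at a cost of at most $\kappa_0\nu$.

Put $b=\min(\beta,\beta^\dagger)$. By concavity of $J$ and the bounds $\beta,\beta^\dagger\le1/\lambda$, we have $J(b)\ge\beta\lambda q/2$. Define
$$t=\frac\nu{\nu+J(b)},\qquad\beta'=(1-t)\beta+tb,\qquad f'=(1-t)f+t,\qquad g'=(1-t)g.$$
Since $w_\beta$ is concave and nondecreasing in $\beta$,
$$f'w_{\beta'}\ge(1-t)fw_\beta+tw_b+t(1-t)(1-f)(w_\beta-w_b)\ge(1-t)fw_\beta+tw_b.$$
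The right side has expectation $\beta'\lambda-(1-t)\nu+tJ(b)=\beta'\lambda$. So the new triple is feasible.

Finally, $(1-t)\beta'\ge(1-2t)\beta$, $\ f'\le f+t$, and $w_{\beta'}\le w_\beta\le\beta$. Thus $O_\pi$ falls by at most $3t\beta\le6\nu/(\lambda q)$. ∎

*Proof of Theorem 6.* Condition on the first half of the sample. Let $\tilde M$ be the right side of (3) computed with $(\hat\tau,\hat h)$ and the true law of $X$. By (S1), Condition 1 and Chebyshev's inequality, Lemma S6 applies to $M$, $\tilde M$ and $\hat M$ with probability tending to one. Work on this event.

The integrands in (3) are now bounded and Lipschitz in $(\pi,\tau,\bar h,\beta,\kappa)$, with constants depending only on $\lambda$ and $q$. Hence
$$\sup_\pi|M(\pi)-\tilde M(\pi)|=O_{\mathbb P}(a_N).$$

Let $\mathcal C$ be either class in Step 3 of Algorithm 1. Its $L_2$ bracketing entropy at scale $\epsilon$ is at most a universal constant times $1/\epsilon$. For monotone functions this is Theorem 2.7.5 of van der Vaart and Wellner (1996). For initial segments it follows by bracketing between quantiles of the order. By the Lipschitz property, the integrands indexed by $\mathcal C\times[0,1/\lambda]\times[0,\kappa_0]$ satisfy an entropy bound of the same order, so their bracketing integral is bounded. The bracketing maximal inequality (Theorem 2.14.2 of the same book) gives
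$$\sup_{\pi\in\mathcal C}|\hat M(\pi)-\tilde M(\pi)|=O_{\mathbb P}(N^{-1/2}).$$

The proof of Lemma S2 uses only the expression (3) and Assumption 2(i), so it applies to $\tilde M$. The infimum of $\tilde M$ over $\mathcal C$ therefore equals its infimum over all ITRs, or over all deterministic ITRs for the second class. The two displays now give both rates.

It remains to bound the harm rate. There is $\delta>0$ such that $M(\pi)\le M^*+\delta$ implies $H(\pi)<4\lambda$. Otherwise there would be rules $\pi_j$ with $M(\pi_j)\to M^*$ and $H(\pi_j)\ge4\lambda$. A weak limit point in $L_2$ would be minimax with $H\ge4\lambda$, contradicting Theorem 4. Since $M(\hat\pi)\to M^*$ in probability, $\mathbb P\{H(\hat\pi)<4\lambda\}\to1$. ∎
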